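\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\viol}{viol}

\title{Sample and Query Complexities of Robust PCA\\ and Tolerant Rank Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting a low dimensional subspace to data with grossly corrupted entries is a basic task in unsupervised learning. Robust Principal Component Analysis (R-PCA) does so by changing as few entries as possible until the data have rank $r$. Whether a matrix has rank at most $r$ can be tested from about $r^2$ entries. It has not been known how much data is needed once a constant fraction of the entries may be wrong. We answer this question over every field, for small constant accuracy and up to logarithmic factors. Over the reals, learning a nearly optimal subspace takes $\widetilde\Theta(r^3)$ samples, and estimating the distance to rank $r$ takes $\widetilde\Theta(r^4)$ queries to entries. Over a general field $\F$, the answers are $\widetilde\Theta(r^2\ell)$ and $\widetilde\Theta(r^3\ell)$, where $\ell=\min\{r,\log_2|\F|\}$. The upper bounds make no assumption on the data and do not depend on the ambient dimension. The lower bounds hold for adaptive algorithms in dimension at most $2r$, where a subspace has at most $r^2$ parameters. Hence tolerant rank testing is polynomially harder than ordinary rank testing, and its cost depends on the field.
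\end{abstract}

\section{Introduction}
Low rank structure is among the most useful hypotheses about high dimensional data, and it is usually cheap to learn. For data in the unit ball, Principal Component Analysis (PCA) finds a nearly optimal $r$-dimensional subspace from $O(r)$ samples \citep{BBZ}. The squared loss, however, is unsuitable when some entries are arbitrarily wrong. Robust PCA (R-PCA) replaces it by the number of entries that must be changed \citep{CLMW,BKW}. If the low rank part is incoherent and the corruptions are random, a convex program recovers both exactly \citep{CLMW}.

Such assumptions are hard to verify, and the data need not be close to low rank at all. One would therefore like to learn the best subspace without assumptions, or at least to estimate how well it fits, from a small part of the data. The noiseless case is well understood. About $r^2$ entries suffice to tell a matrix of rank at most $r$ from one that is far from all such matrices \citep{KS,LWW,BLWZ}. These testers reject as soon as they see one nonzero minor of order $r+1$, so they do not tolerate a constant fraction of corruptions. The complexity of the tolerant problem has remained open. To our knowledge, the best lower bound is the $\Omega(r^2)$ inherited from the noiseless case. Over the reals we know of no published upper bound that is independent of the size of the matrix.

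\subsection{Our Contributions}
We determine the dependence on $r$ and on the field $\F$. Let $\ell=\min\{r,\log_2|\F|\}$, so that $\ell=r$ for infinite fields.
\begin{itemize}
\item The sample complexity of R-PCA is $\widetilde\Theta(r^2\ell)$. Over the reals it is cubic in $r$, even when the subspace has only $r^2$ parameters.
\item The query complexity of estimating the distance to rank $r$ is $\widetilde\Theta(r^3\ell)$. Random non-adaptive queries attain this bound, and adaptive queries cannot beat it.
\end{itemize}
The upper bounds combine known sampling techniques. Most of the work lies in the lower bounds, which hide about $r^2\ell$ secret digits in a subspace so that each sample reveals only one linear equation about them.

Section~\ref{sec:related} fixes notation and reviews earlier work. Section~\ref{sec:main} states the theorems and Section~\ref{sec:proofs} proves them. Section~\ref{sec:appl} derives three consequences.

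\section{Related Work}\label{sec:related}

\subsection{Notations and Naming Conventions}
Table~\ref{tab:notation} lists our notation. Samples are the columns of the data matrix. All distributions are finitely supported, so no question of measurability arises.

\begin{table}[h]
\centering
\caption{Notation.}\label{tab:notation}
\begin{tabular}{c|l}
\hline
Symbol & Meaning\\ \hline
$m$, $n$, $r$ & Ambient dimension, number of columns, target rank ($r\ge1$).\\
$\ell$ & $\min\{r,\log_2|\F|\}$.\\
$\|x\|_0$ & Number of nonzero entries, also called the weight.\\
$d(x,y)$ & Fraction of the coordinates in which $x$ and $y$ differ.\\
$d(x,V)$ & $\min_{v\in V}d(x,v)$.\\
$x_I$, $V_I$ & Restrictions to the coordinates in $I$.\\
$\err_\cD(V)$ & $\E_{x\sim\cD}\,d(x,V)$.\\
$\delta_r(\cD)$ & Minimum of $\err_\cD(V)$ over subspaces $V$ with $\dim V\le r$.\\
$\widetilde O$, $\widetilde\Theta$ & Bounds up to logarithmic factors.\\ \hline
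\end{tabular}
\end{table}

We identify a matrix $X\in\F^{m\times n}$ with the uniform distribution on its columns. Then
\begin{equation}\label{eq:rpca}
\delta_r(X)=\min_{A,E}\ \frac{\|E\|_0}{mn},\quad\mbox{s.t.}\quad X=A+E,\ \ \rank(A)\le r.
\end{equation}
An \emph{$\eps$-learner} receives independent samples from an arbitrary distribution $\cD$ on $\F^m$. It returns a subspace $V$ of dimension at most $r$ such that $\err_\cD(V)\le\delta_r(\cD)+\eps$ with probability at least $2/3$. An \emph{$\eps$-estimator} queries entries of an arbitrary matrix $X$ and returns $\delta_r(X)$ within $\pm\eps$ with probability at least $2/3$. We do not restrict running time. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute. In particular they do not depend on $\F$.

\subsection{Robust Principal Component Analysis}
Problem~\eqref{eq:rpca} is also known as $\ell_0$ low rank approximation and as matrix rigidity. \citet{BKW} gave approximation algorithms for it. \citet{CA} gave an approximation scheme over the reals for constant $r$. They point out that their additive scheme does not proceed by sampling, because the rows and columns that it needs are found by enumeration. Filtering algorithms for the convex relaxations solve R-PCA on a random seed with $O(r)$ columns and then treat every other column by a separate regression \citep{LLSG,ZLZG}. They rely on conditions for exact recovery. Our upper bound uses the same separation into one regression per column, but not these conditions.

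\subsection{Testing Matrix Rank}
A rank tester distinguishes $\delta_r(X)=0$ from $\delta_r(X)\ge\eps$. \citet{KS} used $O(r^2/\eps^2)$ non-adaptive queries, and \citet{LWW} used $O(r^2/\eps)$ adaptive ones. \citet{BLWZ} obtained $\widetilde O(r^2/\eps)$ non-adaptive queries over any field, together with nearly matching lower bounds. For the binary rank, which is a different notion, see \citet{Parnas}. A \emph{tolerant} tester distinguishes $\delta_r(X)\le\eps_1$ from $\delta_r(X)\ge\eps_2$. Tolerant testing for all thresholds is essentially the same as estimating the distance \citep{PRR}. It can be much harder than ordinary testing, as was shown for properties built from probabilistically checkable proofs \citep{FF,BFLR}.

\subsection{Sampling Dense Constraint Satisfaction Problems}
Problem~\eqref{eq:rpca} is a dense constraint satisfaction problem (CSP) in which every row and every column receives a label in $\F^r$. Over a finite alphabet, the value of a dense CSP can be estimated from a random subproblem \citep{GGR,AVKK,BHHS}. Our upper bound follows the two-stage sampling of these papers, and over finite fields it is a routine adaptation. Over infinite fields we count zero patterns of polynomials \citep{RBG} instead of labelings, as \citet{GJ} and \citet{SAJ} counted sign patterns.

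\subsection{Other Techniques}
Our lower bound borrows several devices. Packing many digits into one real parameter comes from lower bounds on the VC dimension \citep{GJ,BMM}. We also use unique neighbors in expander codes \citep{SS}, shattering of a dense coset \citep{Mic}, secret sharing from linear codes \citep{CCGHV}, and set systems with small intersections \citep{NW}. \citet{BFLR} used secret sharing to hide information from a tolerant tester.

\section{Main Results -- How Much Data Robust PCA Needs}\label{sec:main}
All results hold over every field. We begin with the upper bounds, in which $0<\eps<1$.

\begin{theorem}[Upper bound on samples]\label{thm:us}
There is a constant $C$ with the following property. Let the columns of $Y$ be $t\ge Cr^2\ell\,\eps^{-4}\log(2/\eps)$ independent samples from a distribution $\cD$ on $\F^m$. Then
\[
\E\sup_{\dim V\le r}|\err_Y(V)-\err_\cD(V)|\le\eps .
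\]
In particular, minimizing $\err_Y$ is a $6\eps$-learner.
\end{theorem}

\begin{theorem}[Upper bound on queries]\label{thm:uq}
There is a non-adaptive $\eps$-estimator that makes $O\big(r^3\ell\,\eps^{-6}\log(2/\eps)\log(2r/\eps)\big)$ queries.
\end{theorem}

In the lower bounds, $\eps_0>0$ is an absolute constant and $r$ exceeds an absolute constant.

\begin{theorem}[Lower bound on samples]\label{thm:ls}
For some $m\le2r$, every $\eps_0$-learner on $\F^m$ needs $\Omega(r^2\ell/\log^2r)$ samples.
\end{theorem}

\begin{theorem}[Lower bound on queries]\label{thm:lq}
There are $m\le 2r$, $n=O(r^2\ell)$ and $\eps_1>0$ such that distinguishing
\[
\delta_r(X)\le\eps_1\qquad\mbox{from}\qquad\delta_r(X)\ge\eps_1+3\eps_0
\]
for $X\in\F^{m\times n}$, with probability $2/3$, needs $\Omega(r^3\ell/\log^2r)$ queries, even adaptive ones. The same bound therefore holds for every $\eps_0$-estimator.
\end{theorem}

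Together the four theorems give the following.

\begin{corollary}\label{cor:main}
For every fixed $\eps\le\eps_0$, in the worst case over $m$ and $n$, the sample complexity of $\eps$-learning is $\widetilde\Theta(r^2\ell)$ and the query complexity of $\eps$-estimation is $\widetilde\Theta(r^3\ell)$. Over $\mathbb R$ these are $\widetilde\Theta(r^3)$ and $\widetilde\Theta(r^4)$. Over $\F_2$ they are $\widetilde\Theta(r^2)$ and $\widetilde\Theta(r^3)$.
\end{corollary}

\begin{remark}
The cost comes from counting wrong entries rather than wrong columns. Subspaces of dimension at most $r$ form a class of VC dimension at most $r$. So $O(r/\eps^2)$ samples suffice to minimize the fraction of columns outside $V$.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Upper Bounds}
We use the VC inequality in the following form. If $\xi_1,\dots,\xi_s$ are independent and $\mathcal G$ is a class of sets of VC dimension at most $K$, where $K\ge1$, then
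\begin{equation}\label{eq:vc}
\E\sup_{G\in\mathcal G}\Big|\frac1s\sum_{i=1}^s\big(\mathbf 1[\xi_i\in G]-\Pr[\xi_i\in G]\big)\Big|\le C_0\sqrt{K/s}.
\end{equation}
See \citet[Section 8.3]{Ver}. The proof, by symmetrization and chaining, does not need the $\xi_i$ to have the same distribution.

\begin{lemma}\label{lem:vc}
Let $V\subseteq\F^m$ be an affine subspace of dimension at most $K$. The graphs $G_v=\{(i,v_i):i\in[m]\}$, $v\in V$, form a class of VC dimension at most $K$.
\end{lemma}
\begin{proof}
Suppose that the points $(i_0,x_0),\dots,(i_K,x_K)$ are shattered. Let $G_v$ contain all of them, and let $G_{v^{(j)}}$ contain all but the $j$th. Among the coordinates $i_0,\dots,i_K$, the vector $v^{(j)}-v$ is nonzero exactly at $i_j$. These $K+1$ differences are linearly independent, a contradiction.
\end{proof}

\begin{lemma}[\citealp{RBG}]\label{lem:rbg}
Let $f_1,\dots,f_N$ be polynomials of degree at most $D$ in $\nu$ variables over a field $\F$. As $u$ ranges over $\F^\nu$, the set $\{i:f_i(u)=0\}$ takes at most $\binom{ND+\nu}{\nu}$ values.
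\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:us}]
Let $I$ be a sequence of $s=\lceil16C_0^2r/\eps^2\rceil$ independent uniform coordinates, independent of $Y$. Fix $x$ and $V$. Applying Lemma~\ref{lem:vc} and \eqref{eq:vc} to the points $(i,x_i)$, $i\in I$, gives
\[
|\E_I\,d(x_I,V_I)-d(x,V)|\le\E_I\sup_{v\in V}|d(x_I,v_I)-d(x,v)|\le\eps/4 .
\]
Let $Y_I$ and $\cD_I$ be the restrictions of $Y$ and $\cD$. Averaging over $x$, we get for every $Y$
\begin{equation}\label{eq:reduce}
\sup_V|\err_Y(V)-\err_\cD(V)|\le\frac\eps2+\E_I\sup_{V'}|\err_{Y_I}(V')-\err_{\cD_I}(V')|,
\end{equation}
where $V'$ ranges over the subspaces of $\F^s$ of dimension at most $r$.

Let $\mathcal N$ be the largest number of loss vectors $(d(y_j,V'))_{j\le t}$ that these subspaces produce on any $y_1,\dots,y_t\in\F^s$. By symmetrization and the maximal inequality for a finite class, the last term of \eqref{eq:reduce} has expectation at most $2\sqrt{2\log(2\mathcal N)/t}$. So it suffices that $t\ge32\eps^{-2}\log(2\mathcal N)$.

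Write $V'$ as the column space of $U\in\F^{s\times r}$. If $\F$ is finite, then $\mathcal N\le|\F|^{sr}$, and $t\ge Cr^2\eps^{-4}\log|\F|$ suffices.

For any field, $s(1-d(y,V'))$ is the largest size of a set $T$ of rows with $\rank(U_T)=\rank([U,y]_T)$. It is therefore determined by which minors of $[U,y]$ vanish. There are at most $B=\binom{s+r+1}{r+1}$ minors, each of degree at most $r$ in $U$, and $\log B=O(r\log(2/\eps))$. By Lemma~\ref{lem:rbg},
\[
\log\mathcal N\le\log\binom{tBr+sr}{sr}=O\big(sr(\log t+r\log(2/\eps))\big).
\]
Hence $t\ge Cr^3\eps^{-4}\log(2/\eps)$ also suffices. The statement about the learner follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uq}]
Take the smallest $t$ that Theorem~\ref{thm:us} allows for accuracy $\eps/9$. Draw $t$ column indices and $t$ row indices uniformly and independently, and let $Y$ be the resulting $t\times t$ matrix. The quantity $\delta_r$ is invariant under transposition. Applying Theorem~\ref{thm:us} to the columns and then to the rows gives
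\begin{equation}\label{eq:seed}
\E|\delta_r(Y)-\delta_r(X)|\le2\eps/9 .
\end{equation}
Query $Q$ independent uniform positions of $Y$. Return the least fraction $\hat\delta$ of these positions at which a matrix of rank at most $r$ differs from $Y$.

The set on which $Y$ agrees with $U_1U_2^T$, for $U_1,U_2\in\F^{t\times r}$, is a zero pattern of $t^2$ quadratic polynomials in $2tr$ variables. By Lemma~\ref{lem:rbg} there are at most $(e(t+1))^{2tr}$ such sets. So some $Q=O(tr\eps^{-2}\log t)$ gives $\E|\hat\delta-\delta_r(Y)|\le\eps/9$. Then $\E|\hat\delta-\delta_r(X)|\le\eps/3$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Constraints That Reveal One Digit}\label{sec:gadget}
The lower bounds reduce from the following problem. There are about $k/\log k$ secret vectors $\theta_\alpha\in\F_p^{k\lambda}$, where $k$ is proportional to $r$ and $\lambda$ is about $\ell$ up to a logarithm. An \emph{example} is a triple $(\alpha,w,y)$ with a random address $\alpha$ and a random vector $w$. One must decide whether $y=\langle\theta_\alpha,w\rangle$ always holds or $y$ is random.

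A subspace can store all the secrets, with $\lambda$ digits in each of its parameters. The difficulty is to turn an example into a sample whose distance to the subspace rises by a constant when the single equation $y=\langle\theta_\alpha,w\rangle$ fails. This subsection builds coordinate-wise constraints with that property. Section~\ref{sec:dist} turns them into distributions. Throughout, $k$ exceeds a large absolute constant.

\begin{lemma}\label{lem:code}
For every $D\ge1$ there is a $D$-dimensional subspace $\mathcal C_D\subseteq\F^{2D}$ whose nonzero vectors have weight greater than $D/10$, and whose projection onto any set of at most $D/10$ coordinates is surjective.
\end{lemma}
\begin{proof}
For $D<10$ any subspace of dimension $D$ works. If $\F$ is infinite, take a Reed--Solomon code. If $|\F|=q$, at most $2^{0.6D}q^{0.1D}\le q^{0.7D}$ vectors have weight at most $D/10$. A uniformly random $D$-dimensional subspace contains a given nonzero vector with probability at most $q^{-D}$, and so does its dual. Since $2q^{-0.3D}<1$, for some subspace neither contains a nonzero vector of that weight. The condition on the dual is equivalent to the surjectivity.
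\end{proof}

We fix linear isomorphisms $\Enc_D:\F^D\to\mathcal C_D$. The next lemma forces \emph{all} entries of a vector to be small integers, although a constant fraction of them is not examined.

\begin{lemma}\label{lem:bool}
There are a constant $\eta\in(0,1)$, a matrix $H\in\{0,1\}^{k\times100k}$, a vector $\sigma\in\mathbb Z^k$ and a set $P$ of $k$ columns with the following properties.
\begin{enumerate}
\item Every vector in $\{0,1\}^P$ extends to some $u\in\{0,1\}^{100k}$ with $Hu=\sigma$ over $\mathbb Z$.
\item Call $u\in\F^{100k}$ \emph{small} if $Hu=0$ and at most $\eta k$ of its entries lie outside $\{0,1,-1\}$. Every entry of a small vector is the image in $\F$ of an integer of absolute value at most $k^5$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let each column pick 8 rows uniformly and independently, and put ones in these rows. If $j$ columns meet at most $6j$ rows, then at least $2j$ of their $8j$ picks repeat an earlier pick. The probability that this happens for some $j$ columns is at most
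\[
(100ek/j)^j\,2^{8j}\,(8j/k)^{2j}\le4^{-j}\qquad(1\le j\le\eta k)
\]
if $\eta$ is small. So we can fix $H$ such that every nonempty set $J$ of at most $\eta k$ columns meets more than $6|J|$ rows. These columns contain at most $8|J|$ ones, so more than $4|J|$ rows meet $J$ exactly once. Hence more than half of the columns in $J$ have a row that meets no other column of $J$.

Let $u$ be small. Represent its entries in $\{0,\pm1\}$ by the integers $0,\pm1$, and let $J$ be the set of entries not yet represented. By $Hu=0$, more than half of the entries in $J$ equal minus the sum of the represented entries in some row, and these rows are distinct. Represent them by the corresponding integers. Each entry lies in at most 8 rows, so the sum of the absolute values of all representatives grows by a factor of at most 9. After at most $1+\log_2k$ such rounds $J$ is empty. The sum is then at most $100k\cdot9^{1+\log_2k}\le k^5$. This proves the second property.

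For $u\in\{0,1\}^{100k}$, the vector $Hu$ has nonnegative integer entries with sum at most $800k$. So it takes at most $\binom{801k}{k}\le2^{12k}$ values, and some value $\sigma$ has at least $2^{88k}$ preimages. This exceeds $\sum_{j<k}\binom{100k}{j}$. By the Sauer--Shelah lemma \citep{Sauer}, the preimages shatter a set $P$ of $k$ coordinates.
\end{proof}

We use this to isolate one digit of an inner product over $\F$.

\begin{lemma}\label{lem:digit}
There are a prime $p$, an integer $\lambda\ge1$ with $\lambda=\Omega(\min\{k,\log|\F|\}/\log k)$, maps $\theta\mapsto\hat\theta$ and $w\mapsto\check w$ from $\F_p^{k\lambda}$ to $\F^k$, a linear form $g$ on $\F^{100k}$, and elements $e_y\in\F$ for $y\in\F_p$, with the following properties.
\begin{enumerate}
\item If $y=\langle\theta,w\rangle$, then $\langle\hat\theta,\check w\rangle=g(u)+e_y$ for some $u\in\{0,1\}^{100k}$ with $Hu=\sigma$.
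\item If $u$ is small and $y\ne y'$, then $g(u)\ne e_{y'}-e_y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p$ be the characteristic of $\F$ if that is positive and at most $24k^7$. Otherwise let $p=2$. We identify $\F_p$ with $\{0,\dots,p-1\}$. For a small constant $c>0$, put
\[
b=\lceil\log_2(k^2p^2)\rceil=O(\log k),\qquad
\lambda=\max\Big\{1,\Big\lfloor\frac{c\min\{k,\log_2|\F|\}}{\log_2k}\Big\rfloor\Big\}.
\]
Then $(2\lambda-1)b\le k$.

Consider the integer polynomials of degree at most $2\lambda-2$, with coefficients of absolute value at most $3k^7p^3$, whose image over $\F$ is not the zero polynomial. Choose $\tau\in\F$ that is a root of none of them. If $\lambda=1$, they are nonzero constants and we take $\tau=1$. If $\lambda\ge2$, they have $k^{O(\lambda)}$ roots in total, which is less than $|\F|$ when $c$ is small.

Index $\theta$ and $w$ by $i\in[k]$ and $0\le j<\lambda$, and define
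\[
\hat\theta_i=\sum_j\theta_{ij}\tau^j,\qquad\check w_i=\sum_jw_{ij}\tau^{\lambda-1-j}.
\]
Expanding over the integers gives $\langle\hat\theta,\check w\rangle=\sum_{j=0}^{2\lambda-2}n_j\tau^j$, where $0\le n_j<2^b$ and $n_{\lambda-1}\equiv\langle\theta,w\rangle\pmod p$. Name $(2\lambda-1)b$ of the coordinates in $P$ by the pairs $(j,i)$ with $0\le j\le2\lambda-2$ and $0\le i<b$. Put
\[
g_j(u)=\sum_{i<b}2^iu_{(j,i)},\qquad
g(u)=p\,g_{\lambda-1}(u)\,\tau^{\lambda-1}+\sum_{j\ne\lambda-1}g_j(u)\,\tau^j,\qquad
e_y=y\,\tau^{\lambda-1}.
\]
For the first property, write $(n_{\lambda-1}-y)/p$ and the other $n_j$ in binary on these coordinates, and extend by Lemma~\ref{lem:bool}.

For the second, suppose that $g(u)+e_y-e_{y'}=0$. Replace the entries of $u$ by their integer representatives from Lemma~\ref{lem:bool}. Then $\tau$ is a root of an integer polynomial of degree at most $2\lambda-2$ with coefficients of absolute value at most $p2^bk^5+p\le3k^7p^3$. Its coefficient of degree $\lambda-1$ is not divisible by $p$. If $p$ is the characteristic, this coefficient is nonzero in $\F$. Otherwise it is an odd integer of absolute value at most $24k^7$, and it is again nonzero in $\F$. Both cases contradict the choice of $\tau$.
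\end{proof}

Next we select one secret among many. Put $L=\lceil\log_2k\rceil\ge20$ and $R=2^{100}$. Two random strings in $[R]^{2L-1}$ agree in more than $L/20$ places with probability at most $2^{2L}R^{-L/20}\le k^{-3}$. So there is a set $\cA$ of $\lfloor k/L\rfloor$ strings, the \emph{addresses}, any two of which agree in at most $L/20$ places. A \emph{secret} is a tuple $\Theta=(\theta_\alpha)_{\alpha\in\cA}$ of vectors in $\F_p^{k\lambda}$.

\begin{lemma}\label{lem:gadget}
There are a constant $c_1\in(0,1)$, an integer $N$ with $k\le N=O(k)$, a subspace $Z\subseteq\F^N$ of dimension $K\le101k$, linear maps $\psi_\Theta:\F^k\to\F^N$, and sets $S_j(\alpha,y)\subseteq\F$ for $j\in[N]$, $\alpha\in\cA$, $y\in\F_p$, with the following properties. Here $\viol(v;\alpha,y)$ denotes the fraction of $j$ with $v_j\notin S_j(\alpha,y)$.
\begin{enumerate}
\item Each $S_j(\alpha,y)$ is a singleton, $\{0,1\}$ or $\F$. The number of sets of each kind does not depend on $(\alpha,y)$.
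\item If $y=\langle\theta_\alpha,w\rangle$, then some $v\in\psi_\Theta(\check w)+Z$ has $\viol(v;\alpha,y)=0$.
\item If $v-v'\in Z$ and $y\ne y'$, then $\viol(v;\alpha,y)+\viol(v';\alpha,y')\ge c_1$.
\item Nonzero vectors of $Z$ have weight at least $c_1N$, and $C_0\sqrt{K/N}\le c_1/100$.
\end{enumerate}
\end{lemma}
\begin{proof}
Number the coordinates of $\mathcal C_L$ by $0,\dots,2L-1$. A \emph{witness} is a tuple $a=(u,(\rho_\beta)_{\beta\in\cA})$ with $u\in\F^{100k}$ and $\rho_\beta\in\mathcal C_L$. We identify the space of witnesses with $\F^K$, where $K=100k+L|\cA|$. For a witness $a$ and $s\in\F^\cA$, let $\mathcal L(a,s)$ be the concatenation of the following four parts. With each part we give the requirement that defines its sets $S_j(\alpha,y)$.
\begin{itemize}
\item[(a)] The vector $\Enc_{k+|\cA|}\big(Hu,\ (\rho_{\beta,0}+g(u)-s_\beta)_{\beta\in\cA}\big)$. Each entry must equal the corresponding entry of $\Enc_{k+|\cA|}\big(\sigma,(-e_y)_{\beta\in\cA}\big)$.
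\item[(b)] The vector $u$. Each entry must lie in $\{0,1\}$.
\item[(c)] For each place $i\in[2L-1]$ and symbol $\gamma\in[R]$, the block $\Enc_{|\cA|}\big((\mathbf 1[\beta_i=\gamma]\,\rho_{\beta,i})_{\beta\in\cA}\big)$. Its entries must be $0$ if $\gamma=\alpha_i$, and are unconstrained otherwise.
\item[(d)] The vector $\Enc_K(a)$, which is unconstrained.
\end{itemize}
The map $\mathcal L$ is linear, and its output has length between $100k$ and $O(k)$. Put
\[
Z=\{\mathcal L(a,0):a\in\F^K\},\qquad\psi_\Theta(x)=\mathcal L\big(0,(\langle\hat\theta_\beta,x\rangle)_{\beta\in\cA}\big).
\]
Property 1 is clear. By part (d), $Z$ has dimension $K$ and its nonzero vectors have weight greater than $10k$.

For property 2, let $s_\beta=\langle\hat\theta_\beta,\check w\rangle$. Lemma~\ref{lem:digit} gives $u\in\{0,1\}^{100k}$ with $Hu=\sigma$ and $g(u)+e_y=s_\alpha$. Put $\rho_\alpha=0$. For $\beta\ne\alpha$, choose $\rho_\beta\in\mathcal C_L$ with $\rho_{\beta,0}=s_\beta-s_\alpha$ and with $\rho_{\beta,i}=0$ whenever $\beta_i=\alpha_i$. This prescribes at most $1+L/20\le L/10$ coordinates, which Lemma~\ref{lem:code} permits. Then $v=\mathcal L(a,s)$ meets every requirement.

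For property 3, write $v-v'=\mathcal L(a,0)$. Suppose that $v$ and $v'$ together violate fewer than $\min\{\eta,1/400\}\,k$ of their requirements. In part (a), $v-v'$ is a codeword that differs from the codeword $\Enc_{k+|\cA|}(0,(e_{y'}-e_y)_\beta)$ in fewer than $k/10$ places. So the two are equal, and
\[
Hu=0,\qquad\rho_{\alpha,0}+g(u)=e_{y'}-e_y .
\]
Part (b) now shows that $u$ is small. If $\rho_\alpha\ne0$, then $\rho_{\alpha,i}\ne0$ for at least $L/10-1\ge L/20$ places $i\ge1$. For each of them, block $(i,\alpha_i)$ of $v-v'$ has more than $|\cA|/10$ nonzero entries, and each such entry is a violation by $v$ or by $v'$. This makes at least $L|\cA|/200\ge k/400$ violations. Hence $\rho_\alpha=0$ and $g(u)=e_{y'}-e_y$, contrary to Lemma~\ref{lem:digit}.

Since the length is $O(k)$, property 3 and the weight bound hold with some constant $c_1$. Finally, repeat every coordinate $\lceil(100C_0/c_1)^2\rceil$ times. This changes no fraction, and it gives $C_0\sqrt{K/N}\le c_1/100$.
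\end{proof}

\subsection{The Hard Distributions}\label{sec:dist}
Given $r$, let $k=\lfloor r/C_1\rfloor$ for a large constant $C_1$, and take the objects of Lemma~\ref{lem:gadget}. Put
\[
D=r-K,\qquad m=2D-k\le 2r,\qquad\omega=N/m .
\]
If $C_1$ is large enough, then
\begin{equation}\label{eq:params}
D\ge r/2,\qquad D\ge1000N,\qquad 1/(4C_1)\le\omega\le c_1/2400 .
\end{equation}
We call the first $N$ coordinates of a vector in $\F^m$ its \emph{head} and the others its \emph{tail}. For $x\in\F^N$, the vector $(x,0)$ has head $x$ and zero tail. For $c\in\mathcal C_D$, let $c_{[k]}$ consist of its first $k$ coordinates and let $\Pi c\in\F^m$ consist of the others. Since $k+N\le D/20$,
\begin{equation}\label{eq:tail}
\mbox{the tail of $\Pi c$ has weight greater than $D/20\ge50N$ for every nonzero $c\in\mathcal C_D$.}
\end{equation}
By Lemma~\ref{lem:code}, there is a linear map $\Gamma:\F^k\to\mathcal C_D$ with $(\Gamma x)_{[k]}=x$. Let $\Omega$ be a nonempty finite subset of $\mathcal C^0=\{c\in\mathcal C_D:c_{[k]}=0\}$. Its elements serve as masks. Its choice matters only in the proof of Theorem~\ref{thm:lq}.

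If $\F$ is finite, let $\F_0=\F$. Otherwise let $\F_0$ be a finite subset of $\F$ with at least $\max\{2^{m+1},100/c_1\}$ elements. A \emph{generic} vector of a subspace is a combination of a fixed basis with independent uniform coefficients in $\F_0$. It is uniform if $\F$ is finite. If $\F$ is infinite, it lies in any given proper subspace with probability at most $2^{-m-1}$.

An example $(\alpha,w,y)$ has independent uniform $\alpha\in\cA$ and $w\in\F_p^{k\lambda}$. In a \emph{$\Theta$-example}, $y=\langle\theta_\alpha,w\rangle$. In a \emph{null example}, $y$ is uniform and independent of $(\alpha,w)$. A sample in $\F^m$ is of one of three types.
\begin{itemize}
\item With probability $1-\omega$ it is an \emph{anchor} $(z,0)$, where $z$ is generic in $Z$.
\item With probability $\omega/2$ it is a \emph{filler} $\Pi c+(x,0)$, where $c$ is generic in $\mathcal C_D$ and $x$ is uniform in $\F_0^N$.
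\item With probability $\omega/2$ it is a \emph{probe} $\Pi c+(x,0)$, built from a fresh example $(\alpha,w,y)$. Here $c=\Gamma\check w+h$ with $h$ uniform in $\Omega$. Each $x_j$ is uniform in $S'_j$, where $S_j'$ is $S_j(\alpha,y)$ with $\F$ replaced by $\F_0$.
\end{itemize}
All these random choices are made independently. Let $\cD_\Theta$ and $\cD_0$ be the distributions obtained from $\Theta$-examples and from null examples.

The anchors and fillers will use up all $r$ dimensions of any good subspace. The following lemma is the first step in showing this.

\begin{lemma}\label{lem:cover}
Let $U,V\subseteq\F^{m'}$ be subspaces, where $m'\le m$. Suppose that with probability at least $2/3$ a generic $u\in U$ differs from some vector of $V$ in at most $b$ places. Then there is a map $f:U\to V$ with $\|f(u)-u\|_0\le2b$ for all $u\in U$. If $\F$ is infinite, $f$ can be taken linear.
\end{lemma}
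\begin{proof}
Let $G\subseteq U$ be the set of vectors within $b$ places of $V$. If $\F$ is finite, then $|G|>|U|/2$, so every vector of $U$ is a sum of two vectors of $G$. If $\F$ is infinite, note that $G$ is the union of at most $2^m$ subspaces $U\cap(V+\F^B)$, where $|B|\le b$ and $\F^B$ is the space of vectors supported on $B$. If all of them were proper, $G$ would have probability at most $1/2$. So $U\subseteq V+\F^B$ for one $B$, and we define $f$ on a basis.
\end{proof}

\begin{lemma}\label{lem:gap}
There are a constant $\eps_0>0$ and a number $a\ge0$, both independent of $\Omega$, such that $\delta_r(\cD_\Theta)\le a$ for every $\Theta$ and $\delta_r(\cD_0)\ge a+5\eps_0$.
\end{lemma}
\begin{proof}
Let $\mu=1-\frac1N\sum_j1/|S'_j|$, which does not depend on $(\alpha,y)$, and let $\mu_0=1-1/|\F_0|$. For a fixed $v\in\F^N$ and a fixed example, the vector $x$ of a probe satisfies
\begin{equation}\label{eq:noise}
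\E\,d(x,v)\ge\mu+\tfrac12\viol(v;\alpha,y),\qquad
\E\,d(x,v)\le\mu+\tfrac{c_1}{100}\ \mbox{ if }\viol(v;\alpha,y)=0 .
\end{equation}
The term $c_1/100$ accounts for unconstrained coordinates with $v_j\notin\F_0$. Likewise, the vector $x$ of a filler satisfies $\mu_0\le\E\,d(x,v)\le\mu_0+c_1/100$. Put
\[
a=\frac{\omega^2}{2}\Big(\mu+\mu_0+\frac{c_1}{50}\Big).
\]

We first treat $\cD_\Theta$. The subspace
\[
V_\Theta=\{\Pi c+(\psi_\Theta(c_{[k]})+z,\,0):c\in\mathcal C_D,\ z\in Z\}
\]
has dimension at most $D+K=r$ and contains every anchor. We approximate a filler with the same $c$ and $z=0$. We approximate a probe with the same $c$ and the vector given by property 2 of Lemma~\ref{lem:gadget}. All errors lie in the head, which is an $\omega$ fraction of the coordinates. Hence $\err_{\cD_\Theta}(V_\Theta)\le a$.

We now show that $\err_{\cD_0}(V)\ge a+\omega^2c_1/32$ whenever $\dim V\le r$. By \eqref{eq:params}, this proves the lemma. The right side is less than $2\omega^2$, so we may assume that $\err_{\cD_0}(V)\le2\omega^2$.

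\emph{The structure of $V$.} On average, an anchor is then within $4\omega^2m=4\omega N$ places of $V$, and a filler is within $4\omega m=4N$ places. We use Markov's inequality and apply Lemma~\ref{lem:cover} twice. The first application is to $Z\times\{0\}$ and $V$. The second is to the tails of $\Pi\mathcal C_D$ and the tails of $V$, and we lift the resulting map linearly to $V$. We obtain maps $f_1:Z\to V$ and $f_2:\mathcal C_D\to V$, linear if $\F$ is infinite, such that
\[
\|f_1(z)-(z,0)\|_0\le24\omega N,\qquad\|\mathrm{tail}(f_2(c)-\Pi c)\|_0\le24N .
\]
The tail of $f_1(z)+f_2(c)$ is within $25N$ places of the tail of $\Pi c$. So by \eqref{eq:tail} the sum determines $c$. It then determines $f_1(z)$, and hence $z$, because $48\omega N<c_1N$. Thus $(z,c)\mapsto f_1(z)+f_2(c)$ is injective on a space of dimension $r$. It is therefore onto $V$, by counting if $\F$ is finite and by linearity otherwise.

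Let $\Psi_c$ be the coset $\mathrm{head}(f_2(c)-\Pi c)+Z$. We claim that for all $c\in\mathcal C_D$ and $x\in\F^N$,
\begin{equation}\label{eq:coset}
d(\Pi c+(x,0),V)\ge\omega\,\big(d(x,\Psi_c)-24\omega\big).
\end{equation}
Indeed, take any $v=f_1(z)+f_2(c')\in V$. If $c'\ne c$, then by \eqref{eq:tail} the tails of $v$ and $\Pi c$ differ in more than $25N$ places, so the distance exceeds $\omega$. If $c'=c$, then the head of $v-\Pi c$ is within $24\omega N$ places of a vector in $\Psi_c$. This proves \eqref{eq:coset}.

\emph{The cost of probes and fillers.} Condition a probe on $\alpha$, $c$ and $y$. The points $(j,x_j)$ are then independent, and $\Psi_c$ is a fixed affine subspace of dimension $K$. Lemma~\ref{lem:vc}, inequalities \eqref{eq:vc} and \eqref{eq:noise}, and property 4 of Lemma~\ref{lem:gadget} give
\[
\E\,d(x,\Psi_c)\ge\mu+\frac12\min_{v\in\Psi_c}\viol(v;\alpha,y)-\frac{c_1}{100}.
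\]
By property 3, the minimum is less than $c_1/2$ for at most one value of $y$. Under $\cD_0$, the label $y$ is uniform and independent of $(\alpha,c)$. So the average of $d(x,\Psi_c)$ over probes is at least $\mu+c_1/8-c_1/100$. By \eqref{eq:vc} again, its average over fillers is at least $\mu_0-c_1/100$. From \eqref{eq:coset} and $48\omega\le c_1/50$ we conclude that
\[
\err_{\cD_0}(V)\ge\frac{\omega^2}{2}\Big(\mu+\mu_0+\frac{c_1}{8}-\frac{c_1}{50}-48\omega\Big)\ge a+\frac{\omega^2c_1}{32}.\qedhere
\]
\end{proof}

\subsection{Lower Bounds}
Put
\begin{equation}\label{eq:t0}
t_0=\lfloor|\cA|k\lambda/8\rfloor=\Omega(r^2\lambda/\log r)=\Omega(r^2\ell/\log^2r).
\end{equation}

\begin{lemma}\label{lem:tv}
Let $\Theta$ be uniformly random. The total variation distance between a sequence of $t_0$ $\Theta$-examples and a sequence of $t_0$ null examples is at most $1/100$.
\end{lemma}
\begin{proof}
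The pairs $(\alpha,w)$ have the same distribution in both cases. By the Chernoff bound, a given address occurs more than $k\lambda/2$ times with probability at most $(e/4)^{k\lambda/2}$. At most $k\lambda/2$ uniform vectors in $\F_p^{k\lambda}$ are linearly dependent with probability at most $p^{-k\lambda/2}$. There are at most $k$ addresses and $k$ is large. So with probability at least $0.99$, the vectors $w$ at each address are linearly independent. Given such pairs, the labels are independent and uniform in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
A sample can be produced from at most one example, by a procedure that does not depend on $\Theta$ or on which kind of examples we hold. Run an $\eps_0$-learner on $t$ such samples. Then estimate the error of its output within $\eps_0$, with probability $0.99$, from $O(\eps_0^{-2})$ fresh samples. By Lemma~\ref{lem:gap}, under $\cD_\Theta$ this error is at most $a+\eps_0$ with probability at least $2/3$. Under $\cD_0$ it is always at least $a+5\eps_0$. Thus $t+O(1)$ examples distinguish the two cases with advantage greater than $1/2$. Lemma~\ref{lem:tv} gives $t\ge t_0-O(1)$.
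\end{proof}

For the query bound we choose the masks so that a probe says nothing about its example until $\Omega(r)$ of its entries have been read.

\begin{proof}[Proof of Theorem~\ref{thm:lq}]
Let $n=O(r^2\ell)$ be the sample size of Theorem~\ref{thm:us} for accuracy $\eps_0/100$. It does not depend on $\Omega$. Let $X$ have $n$ independent columns, drawn either from $\cD_\Theta$ for one uniformly random $\Theta$ or from $\cD_0$. Put $\eps_1=a+\eps_0$. By Lemma~\ref{lem:gap} and Theorem~\ref{thm:us}, with probability at least $0.99$ we have $\delta_r(X)\le\eps_1$ in the first case and $\delta_r(X)\ge\eps_1+3\eps_0$ in the second. So the acceptance probabilities of a correct tester in the two cases differ by at least $0.3$.

\emph{The masks.} A probe has the form $\bar x+\Pi h$, where $\bar x=\Pi\Gamma\check w+(x,0)$ takes finitely many values. For each such $\bar x$ and each $I\subseteq[m]$ with $|I|\le D/20$, Lemma~\ref{lem:code} gives a \emph{shift} $\Delta(I,\bar x)\in\mathcal C^0$ with
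\[
(\Pi\Delta(I,\bar x))_I=\bar x_I ,
\]
because $k+|I|\le D/10$. The finitely many shifts generate an additive subgroup of $\mathcal C^0$. In positive characteristic it is finite, and we let $\Omega$ be this group. In characteristic zero it is isomorphic to some $\mathbb Z^\nu$, and we let $\Omega$ be a sufficiently large box in it. In both cases, with probability at least $1-1/(100n)$, a uniform $h\in\Omega$ satisfies $h-\Delta\in\Omega$ for all shifts $\Delta$.

\emph{The simulation.} Consider a tester that makes at most $Q$ queries, without repeating any. We simulate it from a stream of examples. First draw the type of every column, all anchors and fillers, and a uniform $h_j\in\Omega$ for every probe column $j$. Answer the first $\lfloor D/20\rfloor$ queries to a probe column $j$ from the vector $\Pi h_j$, and let $I_j$ be the set of positions answered in this way. If column $j$ is queried again, take the next example, draw $\bar x_j$ from it, and answer from then on according to
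\begin{equation}\label{eq:open}
\bar x_j+\Pi h'_j,\qquad h'_j=h_j-\Delta(I_j,\bar x_j).
\end{equation}
This vector agrees with $\Pi h_j$ on $I_j$. The simulation uses at most $20Q/D$ examples.

To analyze it, attach an example and a vector $\bar x_j$ to every probe column in advance. This does not change the distribution of the run, because the examples are independent and identically distributed (given $\Theta$ in the first case) and none is examined before it is taken. At the end of the run, define $h'_j$ by \eqref{eq:open} for every probe column. Now fix all randomness except the masks, including the coins of the tester. The simulated run is exactly the run of the tester on the matrix whose probe columns are $\bar x_j+\Pi h'_j$. Hence $(h'_j)_j$ determines the sets $I_j$, and with them $(h_j)_j$. So the map $(h_j)_j\mapsto(h'_j)_j$ is injective, and $(h'_j)_j$ is uniform on a set of the same size as the set of all mask tuples. It is a mask tuple with probability at least $0.99$. Its distribution is therefore within $1/100$ of uniform. It follows that in each of the two cases the simulated and the true acceptance probabilities differ by at most $1/100$.

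If $Q\le t_0D/20$, Lemma~\ref{lem:tv} shows that the true acceptance probabilities in the two cases differ by at most $0.03$, a contradiction. Hence $Q>t_0D/20=\Omega(r^3\ell/\log^2r)$.
\end{proof}

\section{Applications of the Theoretical Analysis}\label{sec:appl}

\subsection{The Size of a Seed Matrix}
Randomized algorithms for R-PCA often begin by solving the problem on a random submatrix, the seed. We can now say how large a seed must be to represent arbitrary data.

\begin{corollary}\label{cor:seed}
Fix $\eps\le\eps_0$. Let $Y$ be formed from $t$ random rows and $t$ random columns of $X$, drawn with replacement. The least $t$ for which $\Pr[|\delta_r(Y)-\delta_r(X)|\le\eps]\ge2/3$ holds for every $X$ is $O(r^2\ell)$ and $\Omega(r^2\ell/\log^2r)$.
\end{corollary}
\begin{proof}
The upper bound follows from \eqref{eq:seed}. For the lower bound, take the two random matrices in the proof of Theorem~\ref{thm:lq}. The seed involves at most $t$ of their columns, so it can be produced from $t$ examples. If $t\le t_0$, Lemma~\ref{lem:tv} shows that no function of the seed separates the two cases.
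\end{proof}

Over the reals, a seed thus needs $\widetilde\Theta(r^3)$ columns in the worst case. Seeds with $O(r)$ columns can be justified only by assumptions on the data or by a weaker guarantee.

\subsection{The Price of Tolerance}
Let $\eps_2=\eps_1+3\eps_0$ as in Theorem~\ref{thm:lq}. Since $\eps_2$ is bounded below by a constant, $O(r^2)$ queries distinguish $\delta_r(X)=0$ from $\delta_r(X)\ge\eps_2$ \citep{KS}. Replacing $0$ by $\eps_1$ raises the cost by a factor of $\Omega(r\ell/\log^2r)$. Over the reals, tolerance squares the query complexity, up to logarithmic factors.

\subsection{Dense Problems over Large Alphabets}
Over $\F_2$, problem~\eqref{eq:rpca} is a dense CSP with alphabet $\Sigma=\F_2^r$. By \eqref{eq:t0}, a random subproblem needs $\Omega(\log^2|\Sigma|/\log\log|\Sigma|)$ variables to preserve its value. Subsampling bounds for dense CSPs are sometimes quoted with a sample size linear in $\log|\Sigma|$. That form cannot hold when the alphabet grows.

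For general CSPs this can be checked directly. Let the rows be the triples $(\alpha,w,y)\in[r]\times\F_2^r\times\F_2$ and the columns be the vectors $z\in\F_2^r$. A row label $u$ and a column label $v$ satisfy their constraint if $u_\alpha=y$ and $\langle u,z\rangle=\langle w,v\rangle$. Pairing the rows that differ only in $y$ shows that the value is at most $3/4$. Now draw $\lfloor r^2/8\rfloor$ random rows. As in Lemma~\ref{lem:tv}, with high probability some matrix $M$ has $(Mw)_\alpha=y$ for all of them. The labels $u=Mw$ and $v=M^Tz$ then satisfy every constraint of the subproblem.

\section*{Conclusion and Future Work}
We have determined, up to logarithmic factors, how the data requirements of R-PCA depend on the rank and on the field. At small constant accuracy, learning takes $\widetilde\Theta(r^2\ell)$ samples and estimating the optimum takes $\widetilde\Theta(r^3\ell)$ queries, where $\ell=\min\{r,\log_2|\F|\}$.

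Three questions remain. Our dependence on $\eps$ is probably not optimal, and we have made no attempt to enlarge $\eps_0$. Our lower bounds concern additive error at rank exactly $r$, so fewer samples may suffice if the error or the rank may grow by a large constant factor. Finally, our upper bounds are statistical. They reduce R-PCA to an instance of size polynomial in $r/\eps$, but they do not solve that instance in polynomial time.

\end{document}
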